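# AN EQUILIBRIUM PROBLEM OVER A FIXED POINT SET IN THREE DIMENSIONS ON WHICH NO COMPUTABLE METHOD CONVERGES TO A SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far convergence theorems for nonmonotone equilibrium problems over fixed point sets can be improved. We construct one problem in $\mathbb R^3$, given by an affine operator and a smooth, polynomial-time computable, firmly nonexpansive mapping. Its solution set is nonempty and connected, but no computable sequence converges to a solution, however slowly. A randomized program converges to a solution with probability zero. The example is sharp: for computable data on a compact convex set, some computable sequence converges to a solution if the fixed point set has dimension at most two, if a Minty solution exists, or if the projection onto the fixed point set is computable. We close with consequences for the fixed point optimization algorithm and for simple bilevel optimization.

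2020 Mathematics Subject Classification: 65K15, 90C33, 47H09, 03D78.

Keywords and phrases: equilibrium problem, fixed point set, firmly nonexpansive mapping, limit computability, randomized algorithm.

## 1. Introduction

Equilibrium problems provide a common format for optimization, variational inequalities and noncooperative games [2]. In many applications the feasible set is known only as the fixed point set of a mapping.

Let $C\subset\mathbb R^n$ be closed and convex, and let $T:C\to C$ be firmly nonexpansive. Let $f:C\times C\to\mathbb R$ be continuous and convex in its second variable, with $f(x,x)=0$. The problem is to

$$\text{find } x^*\in Fix(T)\text{ with } f(x^*,y)\ge0\text{ for every } y\in Fix(T).\qquad EP(f,Fix(T))$$

We write $Sol(f,Fix(T))$ for its solution set. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality.

When $F$ is strongly monotone and Lipschitz, Yamada's hybrid steepest descent method [18] converges to the solution. Iiduka and Yamada [9] treated bifunctions by a subgradient-type method. Iiduka [8] dispensed with the monotonicity of $F$, at the price of assumptions on the generated sequence.

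Hai [6] extended the last approach to $\tau$-Hölder bifunctions by the iteration

$$\begin{cases}y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\ z^k=T(y^k),\\ x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k,\end{cases}\tag{1}$$

with $\lambda_k>0$ and $\alpha_k\in[0,1)$. Theorem 1 of [6] gives convergence to a solution under four hypotheses:

- (H1) the equilibrium problem for $f$ over $C$ has a solution;
- (H2) some $p\in Fix(T)$ satisfies $f(x^k,p)\le0$ for all large $k$;
- (H3) $\limsup\alpha_k<1$ and $\sum\lambda_k^{1/(2-\tau)}<\infty$;
- (H4) $\|x^k-z^k\|=o(\lambda_k)$.

Remark 2 of [6] suggests, on numerical evidence, that (H4) can be secured by tuning $\lambda_k$. This leads to the question: *can some choice of parameters, or some other algorithm, always produce a sequence converging to a solution?*

The known negative results leave this open. Zhang, Chen, Xu and Zhang [19] showed that zero-respecting first-order methods cannot approximate the optimal value of convex simple bilevel problems within a prescribed number of iterations. Their instance depends on that number, so eventual convergence is not excluded.

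Orevkov [14] and Baigger [1] found computable self-maps of a square without computable fixed points; see also [4]. Neumann [13] found firmly nonexpansive mappings with this property in infinite-dimensional Hilbert space. In all these examples some computable sequence still converges to a fixed point, and only a computable error bound is missing. Compact sets that can be approached by a computable sequence but contain the limit of none are known from the study of the Bolzano–Weierstrass theorem [3, 12]. To our knowledge, they have not been obtained from equilibrium problems over fixed point sets.

We answer the question negatively, already for

$$n=3,\qquad F(x)=(-x_1,-x_2,1).$$

A single smooth mapping $T$ defeats every program, including randomized programs and programs written for this particular $T$. What fails is convergence to one point, which is the conclusion of the theorem in [6]. The distance to the solution set can still be driven to zero. We also prove that every such example on a compact set needs three features: a fixed point set of dimension at least three, no Minty solution, and no computable projection onto the fixed point set.

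Several ingredients are borrowed. Planar continua without computable points were constructed by Kihara [11] and in [4]. Ours avoids all limits of computable sequences, and is built from a Smale horseshoe [15] by the finite injury method [16]. Random bits are handled by the classical density argument, as in [10]. That effectively closed convex sets are fixed point sets of computable nonexpansive mappings is due to Neumann [13]. The main new step turns our continuum into the exact solution set of a fixed affine operator over such a convex set.

Section 2 collects the tools. Section 3 gives the example and proves its sharpness. Section 4 contains three applications.

## 2. Mathematical Preliminaries

A mapping $T$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. On a convex set this holds whenever the Jacobian of $T$ is symmetric with eigenvalues in $[0,1]$. A nonexpansive self-map of a nonempty compact convex set has a nonempty compact convex fixed point set.

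We use the standard Turing model [17]. A point or a sequence is *computable* if one program approximates it, or each of its terms, to any requested accuracy. A mapping is computable if a program does this for its values, given arbitrarily good approximations of the argument. It is *polynomial-time computable* if accuracy $2^{-m}$ takes time polynomial in $m$. The prefix "$X$-" means that the program may consult an oracle $X$. The halting set is denoted by $\emptyset'$.

A point is *limit computable* if some computable sequence converges to it. No rate of convergence is required.

**Proposition 1** (See [7, 16]). (a) *A function $\mathbb N\to\mathbb N$ is $\emptyset'$-computable if and only if it is the pointwise limit of a computable sequence of such functions.*

(b) *A point of $\mathbb R^n$ is $\emptyset'$-computable if and only if it is limit computable.*

A *method* is a program that receives $k\in\mathbb N$, may read an infinite string $r$ of fair random bits, and either returns a rational point $x^k(r)$ or does not halt. It *converges into* a closed set $A$ on the string $r$ if all $x^k(r)$ are defined and converge to a point of $A$. These strings form a Borel set.

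A method may contain programs for $f$ and $T$, together with any finite information about them. Its time and memory are unrestricted. Real iterates that can be computed to any accuracy are covered by rounding $x^k$ to within $2^{-k}$.

A compact set is *$X$-effectively closed* if its complement is the union of an $X$-computable list of rational open balls. It is *$X$-located* if finite rational sets approximating it to any requested Hausdorff distance can be $X$-computed.

**Proposition 2** (See [12, 13, 17]). *Let $A\subset\mathbb R^n$ be nonempty and compact.*

(a) *If $A$ is $X$-effectively closed, then the rational pairs $(a,b)$ with $\max_{x\in A}\langle a,x\rangle<b$ can be listed with the oracle $X$.*

(b) *If $A$ is $X$-effectively closed and convex, then it contains an $X$-computable point.*

(c) *If $A$ is effectively closed, then it is $\emptyset'$-located and contains a limit computable point.*

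(d) *If $A$ is $X$-located and $\phi$ is $X$-computable, then $x\mapsto\min_{y\in A}\phi(x,y)$ is $X$-computable. So is the minimizer, if it is unique for every $x$.*

The next lemma isolates the argument of [6, Theorem 1(c)]. Put
$$Y_\lambda(x)=\operatorname{argmin}\{\lambda f(x,y)+\tfrac12\|y-x\|^2:y\in C\}.$$

**Lemma 1.** *Let $C,T,f$ be as in Section 1, with $C$ compact. Let $x^k\in C$ be arbitrary and $0<\lambda_k\to0$. If $\|x^k-T(Y_{\lambda_k}(x^k))\|=o(\lambda_k)$, then every cluster point of $\{x^k\}$ lies in $Sol(f,Fix(T))$.*

**Proof.** Put $y^k=Y_{\lambda_k}(x^k)$ and $z^k=T(y^k)$. Comparison with $y=x^k$ gives $\|y^k-x^k\|^2\le2\lambda_k\max|f|$. Hence $f(x^k,y^k)\to0$ and
$$\|x^k-T(x^k)\|\le\|x^k-z^k\|+\|y^k-x^k\|\to0.$$
For $p\in Fix(T)$, strong convexity gives
$$\lambda_kf(x^k,y^k)+\tfrac12\|y^k-p\|^2\le\lambda_kf(x^k,p)+\tfrac12\|x^k-p\|^2.$$
Since $\|z^k-p\|\le\|y^k-p\|$, we obtain
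$$f(x^k,p)\ge f(x^k,y^k)-\operatorname{diam}(C)\,\|x^k-z^k\|/\lambda_k.$$
The right side tends to zero. □

We now describe the horseshoe. Let $\eta(s)=e^{-1/s}$ for $s>0$ and $\eta(s)=0$ otherwise. This function is smooth, each of its derivatives is bounded, and $0\le\eta,\eta'\le1$. All cutoff functions below are built from $\eta$ in the usual way, so they and their derivatives are computable.

Fix such a smooth function $\kappa:\mathbb R\to[-2,2]$ with
$$\kappa(\xi)=16(\xi\mp\tfrac12)\quad\text{whenever }|\xi\mp\tfrac12|\le\tfrac1{12}.$$
Let $B=\{u\in\mathbb R^2:\|u\|\le4\}$ and $Q=[-1,1]^2$. To the three letters $+,-,\mathsf S$ we attach the maps

$$h_\pm(u)=\frac u{16}\pm\Big(\frac12,0\Big),\qquad h_{\mathsf S}(u)=\Big(\kappa(\xi)+\frac{u_2}8,\,-\frac\xi2\Big),\quad\text{where }\xi=u_1-\frac{u_2}{128}.$$

**Lemma 2.** *For each letter $a$, we have $h_a(B)\subset B$, and there is a computable smooth diffeomorphism $\psi_a$ of $\mathbb R^2$ with*
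$$\psi_a\circ h_a=I\text{ on }B,\qquad\psi_a(u)=2u\text{ for }\|u\|\ge4,\qquad\psi_a(B)=2B.\tag{2}$$

**Proof.** We join $u\mapsto u/2$ to $h_a$ by diffeomorphisms $h_{a,t}$, $0\le t\le1$, with $\|h_{a,t}\|\le3.5$ on $B$. For the two signs take $h_{\pm,t}(u)=(1-t)u/2+th_\pm(u)$.

For $\mathsf S$, put $\xi_t=u_1-tu_2/128$ and
$$h_{\mathsf S,t}(u)=R_t\Big(\frac{\xi_t}2,\ \Big(\frac12-\frac{3t}8\Big)u_2+t\kappa(\xi_t)\Big),$$
where $R_t$ is the clockwise rotation by $t\pi/2$. This composes an invertible linear map, a shear and a rotation, so its inverse is explicit. For $u\in B$ the two coordinates before rotation have absolute values at most $2.1$ and $2.5$. The norm is therefore below $3.5$.

Multiply the vector field $(\partial_th_{a,t})\circ h_{a,t}^{-1}$ by a cutoff equal to $1$ for $\|u\|\le3.5$ and to $0$ for $\|u\|\ge4$. Let $H_a$ be its flow from time $0$ to time $1$. Then $H_a$ is a smooth diffeomorphism that fixes every $u$ with $\|u\|\ge4$, and $H_a(u/2)=h_a(u)$ on $B$. The field is computable and Lipschitz, so Euler's method, run backwards, computes $H_a^{-1}$ with an explicit error bound. Take $\psi_a=2H_a^{-1}$. □

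For a word $w=a_1\cdots a_j$, possibly empty, define
$$h_w=h_{a_1}\circ\cdots\circ h_{a_j},\qquad\psi_w=\psi_{a_j}\circ\cdots\circ\psi_{a_1},\qquad D_w=h_w(B)=\psi_w^{-1}(B).$$
Each $D_w$ is a compact topological disc, and $D_{wa}\subset D_w$. Define also
$$U_\pm(w)=\{u\in\mathbb R^2:\pm(\psi_{w\mathsf S}(u))_1>1/8\}.$$
These two open sets have disjoint closures.

Read $\mathsf S$ as an opening bracket and either sign as a closing bracket. A word is *balanced* if it is a correctly matched string of brackets. The following lemma says that the choice between $U_+(w)$ and $U_-(w)$ can be postponed while other choices are made.

**Lemma 3.** *For every word $w$, every balanced word $v$ and every sign $\sigma$, we have $D_{w\mathsf Sv\sigma}\subset U_\sigma(w)$.*

**Proof.** We first show that, for balanced $v$, the map $h_v$ sends $Q$ into $Q$ and preserves the first coordinate there. This holds for the empty word and passes to concatenations.

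Suppose it holds for $v$, and let $u\in Q$. Then $u'=h_v(h_\pm(u))$ lies in $Q$ and $u_1'=u_1/16\pm1/2$. The number $\xi=u_1'-u_2'/128$ satisfies $|\xi\mp\frac12|\le\frac1{16}+\frac1{128}<\frac1{12}$. Hence
$$h_{\mathsf S}(u')=\big(16(u_1'\mp\tfrac12),\,-\xi/2\big)=(u_1,-\xi/2)\in Q.$$
So the property holds for $\mathsf Sv\pm$, which completes the induction.

Now $h_\sigma(B)$ lies in $V_\sigma=\{u\in Q:\sigma u_1\ge1/4\}$, and $h_v(V_\sigma)\subset V_\sigma\subset B$. By (2), $\psi_{w\mathsf S}(D_{w\mathsf Sv\sigma})\subset V_\sigma$. □

## 3. A Problem without Limit Computable Solutions

**Assumption 1.** The data satisfy the following conditions.

(A1) $C\subset\mathbb R^n$ is nonempty, compact, convex and located.

(A2) $T:C\to C$ is computable and firmly nonexpansive.

(A3) $f:C\times C\to\mathbb R$ is computable, hence continuous. For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex.

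**Problem 1.** For given data satisfying Assumption 1, find a method that converges into $Sol(f,Fix(T))$ with positive probability.

We first build the planar set that will carry the solutions. List all methods with values in $\mathbb Q^2$, and write $u_e^l(r)$ for the $l$th output of the $e$th method. Call a quadruple $(e,w,\sigma,m)$ *favorable* if

$$\mathbb P\{r:\text{for some }l\ge m,\ u_e^l(r)\text{ is defined and lies in }U_\sigma(w)\}\le2/3.\tag{3}$$

Membership of $r$ in this event is confirmed by a finite computation that reads finitely many bits. Thus the failure of (3) is also confirmed by a finite computation, and $\emptyset'$ decides whether a quadruple is favorable.

**Construction 1** (with the oracle $\emptyset'$). We maintain a word $w$, a finite set $E\subset\mathbb N$ and a list $(e_1,w_1),\dots,(e_d,w_d)$.

**Step 0.** Start with all three empty, and set $m:=1$.

**Step 1.** Let $e$ be the least index that is neither in $E$ nor on the list. Append $(e,w)$ to the list, and then append $\mathsf S$ to $w$.

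**Step 2.** Let $d$ be the current length of the list. Look for the least $i$ such that $(e_i,w_i,\sigma,m)$ is favorable for some sign $\sigma$, preferring $+$ if both signs qualify. If there is such an $i$, append $d-i+1$ copies of $\sigma$ to $w$, put $e_i$ into $E$, and delete entries $i,\dots,d$ from the list.

**Step 3.** Increase $m$ by one and return to Step 1.

The word grows in every round, so it defines an infinite $\emptyset'$-computable word $\omega$. Let $\omega|j$ be its prefix of length $j$, and put
$$Z=\bigcap_{j\ge0}D_{\omega|j}\subset B.$$
As a nested intersection of discs, $Z$ is nonempty, compact and connected.

**Theorem 1.** *Let $C\subset\mathbb R^3$ be the closed ball with center $(0,0,9)$ and radius $11$, and let*
$$f(x,y)=\langle F(x),y-x\rangle,\qquad F(x)=(-x_1,-x_2,1).$$
*There is a mapping $T:C\to C$ with the following properties.*

(a) *$T$ is $C^\infty$, firmly nonexpansive and polynomial-time computable. In particular, Assumption 1 holds.*

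(b) *For some constant $c$, $Sol(f,Fix(T))=\{(u,c+\frac12\|u\|^2):u\in Z\}$.*

(c) *Every method converges into $Sol(f,Fix(T))$ with probability zero. In particular, no solution is limit computable.*

**Proof.** (a) Put
$$\chi(s)=\frac{\eta(s-4)}{\eta(s-4)+\eta(9-s)},\qquad\gamma_w(u)=\chi(\|\psi_w(u)\|).$$
Here $\chi=0$ on $(-\infty,4]$, $\chi=1$ on $[9,\infty)$, and $\chi'>0$ on $(4,9)$. So $\gamma_w:\mathbb R^2\to[0,1]$ is smooth and vanishes exactly on $D_w$. The three maps $\psi_a$ are linear outside $B$, so their first and second derivatives are bounded. By the chain rule there is an integer $M\ge1$ with
$$\|\nabla\gamma_w\|,\ \|\nabla^2\gamma_w\|\le M^{j+1}\quad\text{for every word }w\text{ of length }j.$$

By Proposition 1(a), there is a computable family of words $w(j,m)$ of length $j$ such that, for each $j$, $w(j,m)=\omega|j$ for all large $m$. Call $(j,m)$ *final* if $w(j,m')=w(j,m)$ for all $m'\ge m$. Define
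$$g=\sum_{j,m\ge0}\frac{\Gamma_{j,m}}{2^{j+m+3}M^{j+1}},\qquad\Gamma_{j,m}=\begin{cases}\gamma_{w(j,m)}&\text{if }(j,m)\text{ is final},\\1&\text{otherwise.}\end{cases}$$
Then $g$ is $C^2$, $0\le g\le\frac12$ and $\|\nabla^2g\|\le\frac12$. A guess that is later withdrawn contributes only a constant. Therefore
$$g=c+\sum_{j\ge0}c_j\gamma_{\omega|j},\qquad c\ge0,\quad c_j>0\text{ for all }j.\tag{4}$$

Moreover, withdrawing a guess can only raise its term. Let $g_N$ be the sum over $j,m\le N$ in which $(j,m)$ is treated as final when $w(j,m)=\dots=w(j,N)$. Then $\{g_N\}$ is computable without an oracle, and it increases pointwise to $g$.

Write $x=(u,x_3)$ with $u\in\mathbb R^2$, and put
$$K=\{(u,x_3):\tfrac12\|u\|^2+g(u)\le x_3\le18\}.$$
The Hessian bound makes $K$ convex. On $K$ we have $\|u\|\le6$ and $0\le x_3\le18$, so $K$ is a compact subset of $C$. The center of $C$ satisfies both constraints strictly. A point lies outside $K$ exactly when $x_3>18$ or $x_3<\frac12\|u\|^2+g_N(u)$ for some $N$. Hence $K$ is effectively closed.

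By Proposition 2(a), a program lists all rational pairs $(a,b)$ with $\|a\|\le1$ and $\max_K\langle a,\cdot\rangle<b$. Let $(a_i,b_i)$ be the pair that it finishes printing at its $i$th step, or $(0,1)$ if there is none. Put $\ell_i(x)=\langle a_i,x\rangle-b_i$. Each $\ell_i$ is negative on $K$. By strict separation, every $x\notin K$ has $\ell_i(x)>0$ for some $i$. Define
$$T(x)=x-\sum_{i\ge1}2^{-i}\eta(\ell_i(x))\,a_i.\tag{5}$$

The series converges uniformly with its derivatives of each order, so $T$ is $C^\infty$. Its Jacobian $I-\sum_i2^{-i}\eta'(\ell_i(x))a_ia_i^{\top}$ is symmetric with eigenvalues in $[0,1]$. Thus $T$ is firmly nonexpansive.

Clearly $K\subset Fix(T)$. If $x\notin K$ and $p\in K$, then
$$\langle x-T(x),x-p\rangle=\sum_i2^{-i}\eta(\ell_i(x))\,(\ell_i(x)-\ell_i(p))>0.$$
So $Fix(T)=K$. Since $T$ is nonexpansive and fixes the center of $C$, it maps $C$ into $C$.

Finally, the first $m+1$ terms of (5) determine $T(x)$ to within $2^{-m-1}$. They require only $m+1$ steps of the listing program and evaluations of $\eta$ to $O(m)$ bits. So $T$ is polynomial-time computable on $C$.

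(b) We first find the critical points of $g$ with $\|u\|<9$. By (4), $g$ attains its minimum value $c$ on $Z$, so $\nabla g=0$ there.

Let $u\notin Z$ with $\|u\|<9$. Let $j$ be least with $u\notin D_{\omega|j}$, and put $\rho=\|\psi_{\omega|j}(\cdot)\|$. Then $4<\rho(u)<9$. Indeed, the upper bound is the assumption if $j=0$, and follows from $\psi_a(B)=2B$ if $j\ge1$. Also $\nabla\rho(u)\ne0$, since $\psi_{\omega|j}$ is a diffeomorphism.

For $i<j$, the function $\gamma_{\omega|i}$ attains its minimum at $u$, so its gradient vanishes there. For $i\ge j$, (2) gives $\|\psi_{\omega|i}\|=2^{i-j}\rho$ near $u$. Consequently
$$\nabla g(u)=\Big(\sum_{i\ge j}c_i2^{i-j}\chi'(2^{i-j}\rho(u))\Big)\nabla\rho(u).\tag{6}$$
All terms of this sum are nonnegative and the first is positive. Thus the critical points with $\|u\|<9$ are exactly the points of $Z$. For $4<\|u\|<9$ we have $j=0$, and (6) shows that $\nabla g(u)$ is a positive multiple of $u$.

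A point $x=(u,x_3)\in K$ is a solution exactly when $-F(x)$ is normal to $K$ at $x$. By Slater's condition, this means
$$(u,-1)=\mu\,(u+\nabla g(u),-1)+\nu\,(0,1),\qquad\mu,\nu\ge0,$$
where a multiplier vanishes if its constraint is inactive. The last coordinate gives $\mu=1+\nu$. So the lower constraint is active, that is, $x_3=\frac12\|u\|^2+g(u)$.

If $\nu>0$, then $x_3=18$ and $35\le\|u\|^2\le36$. In that case $\nabla g(u)=\theta u$ with $\theta>0$, and $u=\mu(1+\theta)u$, which is impossible. Hence $\nu=0$, $\mu=1$ and $\nabla g(u)=0$. So $u\in Z$ and $g(u)=c$.

Conversely, for $u\in Z$ the point $(u,c+\frac12\|u\|^2)$ lies in $K$ and satisfies the conditions with $\mu=1$, $\nu=0$.

(c) By (b), it suffices to prove that every planar method converges into $Z$ with probability zero. Construction 1 preserves two properties:

1. The indices $e_1<\dots<e_d$ are the $d$ smallest numbers outside $E$.
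2. We have $w=v_0\mathsf Sv_1\mathsf S\cdots\mathsf Sv_d$ with all $v_i$ balanced, and $w_i$ is the part of $w$ before the $i$th displayed $\mathsf S$.

The first property is immediate, as is the second in Step 1. When Step 2 acts on entry $i$, the new word is $w_i\mathsf Sv\sigma$, where
$$v=v_i\mathsf Sv_{i+1}\cdots\mathsf Sv_d\,\sigma^{d-i}$$
is balanced. The second property is then restored, with $v_{i-1}\mathsf Sv\sigma$ as the last balanced block. By Lemma 3, this action also ensures
$$Z\subset U_\sigma(w_i).\tag{7}$$

We claim that each method $e$ converges into $Z$ with probability at most $2/3$.

Suppose first that $e=e_i$ enters $E$ in round $m$. By (7), every run converging into $Z$ eventually lies in the open set $U_\sigma(w_i)$. So it belongs to the event in (3), and the claim follows.

Suppose next that $e$ never enters $E$. Each index enters at most once, so after some round no index $\le e$ enters. From then on, as long as $e$ is not listed, all listed indices are smaller than $e$ and the list only grows. Thus a pair $(e,w')$ is eventually on the list. It then stays there, because its deletion would put an index $\le e$ into $E$.

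For the same reason, $(e,w',\sigma,m)$ is not favorable for any large $m$ and either sign $\sigma$. Letting $m\to\infty$, we see that for each $\sigma$, infinitely many outputs lie in $U_\sigma(w')$ with probability at least $2/3$. With probability at least $1/3$, this happens for both signs. Such runs do not converge, because the two sets have disjoint closures. This proves the claim.

Finally, suppose that some method converges into $Z$ with positive probability. By the Lebesgue density theorem, there is a finite bit string $r_0$ such that this probability exceeds $2/3$ conditionally on $r$ beginning with $r_0$. Prefixing $r_0$ to the random bits gives another method, and it contradicts the claim. □

The next theorem shows in which respects Theorem 1 is sharp.

**Theorem 2.** *Let Assumption 1 hold, and put $K=Fix(T)$ and $S=Sol(f,K)$.*

(a) *$S$ is nonempty, and some computable sequence satisfies $\operatorname{dist}(x^k,S)\to0$.*

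(b) *Some computable sequence converges to a point of $S$ if any one of the following holds:*

&nbsp;&nbsp;&nbsp;(i) *the projection $Pr_K$ is computable, for instance because $T=Pr_K$;*

&nbsp;&nbsp;&nbsp;(ii) *there is a Minty solution, that is, a point $x\in K$ with $f(y,x)\le0$ for all $y\in K$;*

&nbsp;&nbsp;&nbsp;(iii) $\dim K\le2$.

*Condition* (ii) *holds whenever $f$ is pseudomonotone on $K$.*

**Proof.** (a) By Proposition 2(d), the maps $T\circ Y_{1/k}:C\to C$ are computable uniformly in $k$. Each has a fixed point by Brouwer's theorem. A search through the projections onto $C$ of the rational points therefore finds $x^k$ with $\|x^k-T(Y_{1/k}(x^k))\|<k^{-2}$. Lemma 1 and compactness give (a). If $f$ is pseudomonotone on $K$, every point of $S$ is a Minty solution, which gives the last assertion of the theorem.

(b) Extend $f$ computably to $\mathbb R^n\times\mathbb R^n$ by composing with $Pr_C$. The set $K$ is the zero set of $x\mapsto\|x-T(Pr_C(x))\|$. So it is effectively closed, and $\emptyset'$-located by Proposition 2(c).

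(i) We have $S=\{x\in K:f(x,Pr_K(q))\ge0\text{ for all }q\in\mathbb Q^n\}$. This set is effectively closed, and Proposition 2(c) applies.

(ii) The Minty solutions form the compact convex set $\{x\in K:\max_{y\in K}f(y,x)\le0\}$. It is $\emptyset'$-effectively closed by Proposition 2(d). By Proposition 2(b), it contains a $\emptyset'$-computable point $x$.

For $y\in K$ and $y_t=(1-t)x+ty$ with $0<t<1$, convexity gives
$$0=f(y_t,y_t)\le(1-t)f(y_t,x)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$ yields $x\in S$.

(iii) Let $d=\dim K$. Choose $d$ coordinates that parametrize the affine hull of $K$. The image of $K$ in these coordinates contains $d+1$ affinely independent rational points. The fibre in $K$ over each of them is an effectively closed singleton, hence computable by Proposition 2(b). So the parametrization is computable, and we may regard $K$ as an effectively closed subset of $\mathbb R^d$ with nonempty interior. This settles $d=0$.

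Suppose that some solution is interior to $K$. Choose rational closed balls $B'\subset K$ and $B''\subset\operatorname{int}B'$, with $B''$ containing that solution. The set
$$\{x\in B'':\min_{y\in B'}f(x,y)\ge0\}$$
is nonempty and effectively closed. Each of its points $x$ minimizes the convex function $f(x,\cdot)$ locally, hence on $K$, and so belongs to $S$. Proposition 2(c) applies.

We may therefore assume $S\subset\partial K$. If $d=1$, both endpoints of $K$ are $\emptyset'$-computable, and we are done.

Let $d=2$, and suppose that no solution is $\emptyset'$-computable. After a rational translation, $0\in\operatorname{int}K$. By Proposition 2(d), the gauge
$$x\mapsto\max_{\|a\|=1}\frac{\langle a,x\rangle}{\max_{y\in K}\langle a,y\rangle}$$
of $K$ is $\emptyset'$-computable. Hence, for every $\emptyset'$-computable $\theta$, the ray from $0$ with angle $2\pi\theta$ meets $\partial K$ in a single $\emptyset'$-computable point. Such a ray contains no solution.

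The mapping
$$G(x)=\operatorname{argmin}\{f(Pr_K(x),y)+\tfrac12\|y-Pr_K(x)\|^2:y\in K\}$$
is continuous and $\emptyset'$-computable, and its fixed point set is $S$. Take a disc centered at $0$ with rational radius and with $K$ in its interior. Since $G$ takes values in $K$, the winding number of $I-G$ along the boundary circle is $1$.

Cut the disc into sectors by repeatedly bisecting the angle. The map $I-G$ has no zero on the boundary of any of these sectors. Its winding number there is defined and is additive under bisection. It can be computed with $\emptyset'$, from a positive lower bound for $\|I-G\|$ on that boundary and a modulus of continuity.

At each bisection, keep a half with nonzero winding number. Every retained sector contains a solution. The sectors shrink to a radius with $\emptyset'$-computable angle, and by compactness this radius contains a solution. This is a contradiction. □

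**Remark 1.** The program in Theorem 2(b) may depend on the instance. We do not claim that one program serves all instances. This is the appropriate converse, because Theorem 1 excludes programs that depend on the instance as well. Thus Problem 1 is solvable for all data in $\mathbb R^n$ when $n\le2$, but not when $n=3$.

**Remark 2.** For the problem of Theorem 1, every computable sequence with $\operatorname{dist}(x^k,S)\to0$ has infinite length. Also, $\lim\|x^k-p\|$ fails to exist at each of its cluster points $p$. Otherwise the sequence would converge to a solution. So neither a finite-length argument nor a Fejér-type argument can be applied to this problem.

## 4. Examples

Throughout this section, $C,f,T,K$ and $\ell_i$ are those of Theorem 1 and its proof.

**Example 1** (The fixed point optimization algorithm). The bifunction $f$ is Lipschitz on $C\times C$, so the standing assumptions of [6] hold. Condition (H1) holds because $C$ is compact.

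Let a program choose $x^1\in C$, $\lambda_k$ and $\alpha_k$ in (1), possibly using random bits and earlier iterates. *On almost every run satisfying* (H3), *condition* (H2) *holds, the iterates converge to a point of $Fix(T)$ that is not a solution, and*
$$\liminf_{k\to\infty}\frac{\|x^k-z^k\|}{\lambda_k}>0.\tag{8}$$

To see this, note that (H3) implies $\sum\lambda_k<\infty$ for every $\tau\in(0,1]$. With $L=\max_C\|F\|$ we have $\|y^k-x^k\|\le L\lambda_k$. For $p\in K$, firm nonexpansiveness and $\operatorname{diam}C=22$ give
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(1-\alpha_k)\|y^k-T(y^k)\|^2+44L\lambda_k.$$
So $\|x^k-p\|$ converges for every $p\in K$, and $y^k-T(y^k)\to0$. It follows that $x^k$ converges to some $\bar x\in K$.

By Theorem 1(c), almost surely $\bar x$ is not a solution. Then $f(\bar x,p)<0$ for some $p\in K$, which gives (H2). Lemma 1, applied to subsequences, gives (8).

Hence (H4) cannot be deleted from the theorem of [6]. On this instance, no programmable tuning that respects (H3) secures it with positive probability, even along a subsequence.

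**Example 2** (Simple bilevel optimization). By (5), $T=I-\nabla\Phi$, where
$$\Phi(x)=\sum_{i\ge1}2^{-i}\int_0^{\ell_i(x)}\eta(s)\,ds.$$
This function is convex and $C^\infty$, its gradient is $1$-Lipschitz, and $\operatorname{argmin}\Phi=K$. Consider
$$\text{minimize }\ x_3-\tfrac12(x_1^2+x_2^2)\quad\text{subject to }x\in\operatorname{argmin}\Phi.$$
The objective has gradient $F$. Its stationary points, meaning the points where $-F(x)$ is normal to $K$, are those of Theorem 1(b). On $K$ the objective is at least $g(u)\ge c$, and it equals $c$ at these points.

So all stationary points are global minimizers, and they form a connected set. Even so, every method converges to a stationary point with probability zero. By contrast, approximate stationarity in a relaxed sense can be reached with polynomial complexity [5].

**Example 3** (Exact arithmetic). A program cannot in general decide whether $T(x)=x$. With one more variable, the conclusion of Theorem 1(c) also covers procedures that use exact rational arithmetic, exact values of the mapping and exact comparisons.

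Let $q(s)=s^3+s-1$, whose only real root $s_*$ is irrational. Let $C'\subset\mathbb R^4$ be the ball with center $(0,0,9,s_*)$ and radius $11$. Put $m_i(x,s)=\ell_i(x)-iq(s)^2$ and
$$\Psi(x,s)=\frac{s^4}4+\frac{s^2}2-s+\delta\sum_{i\ge1}2^{-i}\max\{m_i(x,s),0\}^3.$$
For $\delta>0$, this is a $C^2$ function whose set of minimizers is $K\times\{s_*\}$.

On $C'$ we have $m_i\le\ell_i\le11$. The Hessian of the $i$th cube is therefore bounded below by $-363\,i\,|(q^2)''(s)|\,\mathbf e\mathbf e^\top$, where $\mathbf e=(0,0,0,1)$. The polynomial part has Hessian at least $\mathbf e\mathbf e^\top$. So $\Psi$ is convex on $C'$ for a small rational $\delta>0$.

For a small rational $\delta'>0$, the mapping $T'=I-\delta'\nabla\Psi$ is then firmly nonexpansive on $C'$, with fixed point set $K\times\{s_*\}$. It maps $C'$ into itself because it fixes the center.

At a rational point of $C'$ we have $q(s)\ne0$, and the terms with $i\ge11/q(s)^2$ contribute nothing to $\nabla\Psi$. Thus $T'$ takes a rational value there, which a program finds exactly. Every program using the exact operations above is therefore a method in our sense.

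For the operator $(F(x),0)$, the solution set over $Fix(T')$ is $Sol(f,K)\times\{s_*\}$. By Theorem 1(c), every such program converges to a solution with probability zero.

## 5. Conclusion

We have constructed a solvable equilibrium problem over a fixed point set in $\mathbb R^3$, with an affine operator and a smooth firmly nonexpansive mapping, on which no program converges to a solution with positive probability. Convergence theorems for this class therefore need additional hypotheses, whichever computable method they concern. For computable data on a compact set, no such instance exists in dimension two, in the presence of a Minty solution, or when the projection onto the feasible set is computable. Convergence of the distance to the solution set remains attainable for all such data.
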